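# An Unused Atom Can Rotate Forever in Sparse Bayesian Dictionary Learning with Alternating Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dictionary learning via sparse Bayesian learning (DL-SBL) estimates a dictionary and the prior variances of the sparse codes by expectation-maximization. Its convergence guarantee says that the iterates approach a set of stationary points, and leaves open whether they approach a single point. We show that they need not, for the version that updates the dictionary by alternating minimization stopped at any positive tolerance. We construct a training set for which an open set of initializations, with strictly positive hyperparameters, produces iterates whose limit set is a full circle of local minima. One atom, whose hyperparameters tend to zero, turns through an angle of order $\log r$ in $r$ iterations, while all other variables converge. This happens although the cost is real analytic and every column update has a unique solution. The training set is specially tuned, and the result does not cover exact or line search dictionary updates.**

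***Index Terms*—Dictionary learning, sparse Bayesian learning, expectation-maximization, convergence of iterates.**

## I. Introduction

Sparse Bayesian learning (SBL) places a Gaussian prior with unknown variances on a sparse vector and estimates these hyperparameters from the data [2], [3]. Joseph and Murthy [1] extend it to dictionary learning by treating the dictionary as a further parameter with unit norm columns, called atoms. Their DL-SBL algorithm is an expectation-maximization (EM) iteration. The dictionary is updated by an inner loop, either alternating minimization (AM) or Armijo line search (ALS), and they recommend AM in practice.

Their guarantee for the overall algorithm, [1, Theorem 3], states that the iterates approach the set of stationary points of the cost. They note that this does not give convergence to a single point. The analysis of a related algorithm by Fedorov and Rao [4] also gives convergence to a set. Since the cost is real analytic, one might expect a Łojasiewicz argument to close this gap. We show that no argument can close it for DL-SBL using AM with a positive inner tolerance. Our contributions are as follows:

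- *Non-convergence of the iterates:* Section III-A gives a training set on which an asymptotically unused atom makes infinitely many full turns. The dictionary has no limit, even up to signed permutations.
- *Stability of the example:* For every positive inner tolerance, this occurs from an open set of initializations with strictly positive hyperparameters. All limit points are local minima, and the limiting codes are 3-sparse.
- *The mechanism:* Section III-B shows how the sequential column updates make the used atoms spiral into a degenerate minimum, and how the unused atom locks onto the direction of the spiral.

**Notation:** The columns of $A$ are $a_i$, and $\mathbb O$ is the set of $m\times N$ matrices with unit norm columns. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A superscript $+$ marks the next iterate. We identify $\mathbb C$ with $\mathbb R^2$.

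## II. The DL-SBL Iteration

### A. The Algorithm

Given signals $y_1,\dots,y_K\in\mathbb R^m$ and a noise variance $\sigma^2>0$, DL-SBL minimizes

$$T=\sum_{k=1}^K\left(\log\det C_k+y_k^{\mathsf T}C_k^{-1}y_k\right),\qquad C_k=\sigma^2I+A\Gamma_kA^{\mathsf T},$$

over $A\in\mathbb O$ and $\Gamma_k=\operatorname{diag}(\gamma_{k1},\dots,\gamma_{kN})\succeq0$. The E-step computes

$$\mu_k=\Gamma_kA^{\mathsf T}C_k^{-1}y_k,\quad \Sigma_{(k)}=\Gamma_k-\Gamma_kA^{\mathsf T}C_k^{-1}A\Gamma_k,\quad \Sigma=\sum_k\left(\Sigma_{(k)}+\mu_k\mu_k^{\mathsf T}\right).$$

The M-step sets $\gamma_{ki}^+=(\Sigma_{(k)}+\mu_k\mu_k^{\mathsf T})_{ii}$ and runs AM from the current dictionary. One sweep of AM computes, for $i=1,\dots,N$,

$$a_i^+=\frac{v_i}{\|v_i\|},\qquad v_i=\sum_k\mu_k[i]y_k-\sum_{j<i}\Sigma_{ij}a_j^+-\sum_{j>i}\Sigma_{ij}a_j .$$

Sweeps are repeated until one changes $A$ by less than a tolerance $\epsilon_2$. This is [1, Algorithm 1]. We study the infinite sequence of outer iterates, so we omit the outer stopping test, and we allow a general initial point.

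### B. Gradient Form of the Updates

Rescaling the signals and hyperparameters reduces the problem to $\sigma=1$, which we assume in all proofs. Define

$$\xi_k=C_k^{-1}y_k,\quad G_k=C_k^{-1}-\xi_k\xi_k^{\mathsf T},\quad B_k=I-G_k\succeq0,\quad g_{ki}=a_i^{\mathsf T}G_ka_i\le1 .$$

Then $\partial T/\partial\gamma_{ki}=g_{ki}$, and the Euclidean gradient in $a_i$ is $2\sum_k\gamma_{ki}G_ka_i$. We have $y_k-A\mu_k=\xi_k$, $A\Sigma_{(k)}=C_k^{-1}A\Gamma_k$ and $\Sigma=\sum_k(\Gamma_k-\Gamma_kA^{\mathsf T}G_kA\Gamma_k)$. Hence the hyperparameter update and the first sweep are given by

$$\gamma_{ki}^+=\gamma_{ki}-\gamma_{ki}^2g_{ki},\tag{1}$$

$$v_i=\Sigma_{ii}a_i-\sum_k\gamma_{ki}G_ka_i-\sum_{j<i}\Sigma_{ij}(a_j^+-a_j).\tag{2}$$

### C. Comparison with Other Convergence Results

1) Convergence of generalized EM to a set is due to Wu [5]. The closest earlier example is that of Boyles [6], who designs a generalized M-step whose iterates accumulate on a circle. Here the update rule is prescribed, and we choose only the data and the initial point.

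2) Bounded descent sequences for analytic costs converge under sufficient decrease and gradient conditions [7], [8], and recent work extends this approach to Bregman methods [9]. In DL-SBL, the decrease obtained by moving an atom vanishes with its hyperparameters. Our example exploits this degeneracy.

3) The examples of Powell [10] and of Bolte and Pauwels [11] for block minimization, and of [12] for follow the regularized leader, use costs built for the purpose that are not analytic. Ours uses the DL-SBL likelihood itself.

4) A convergent gradient trajectory of an analytic function has a limiting secant direction [13]. The used atoms in our example have none, because a sweep multiplies the gradient by a nonsymmetric matrix.

We use three classical tools: the energy identity for Gauss–Seidel iterations [14], Lyapunov–Schmidt reduction with symmetry [15], and phase locking [16].

## III. Non-Convergence of DL-SBL

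### A. Main Result

**Theorem 1** (A circle of limit points). *Let $\sigma^2>0$. There exist dimensions $m<N$, a finite training set in $\mathbb R^m$ and a plane $\mathcal Q\subset\mathbb R^m$ with the following property. For every $\epsilon_2>0$, there is a nonempty open set of initial points in $\mathbb O\times(0,\infty)^{NK}$ from which DL-SBL using AM behaves as follows.*

*(i) Every inner loop stops after one sweep, and every $v_i$ is nonzero.*

*(ii) The atoms $a_1,\dots,a_{N-1}$ and all hyperparameters converge. Each limiting $\Gamma_k$ has at most three nonzero entries, and $\gamma_{kN}\to0$.*

*(iii) The distance from $a_N$ to $\mathcal Q$ tends to zero. The accumulated angle $\psi_r$ of its projection after $r$ iterations satisfies $|\psi_r|=\Theta(\log r)$ and $\psi_{r+1}-\psi_r\to0$. Thus every unit vector of $\mathcal Q$ is a limit point of $a_N$.*

*(iv) Every limit point of the iterates is a local minimum of $T$.*

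*Proof.* See Appendix B, which uses Proposition 1 below. □

We note the following consequences and restrictions:

- There are finitely many signed permutations, so relabeling the atoms cannot restore convergence.
- On this training set, any random initialization with a positive density fails to converge with positive probability.
- Successive iterates become arbitrarily close. A stopping test on their difference is therefore passed even though the last atom never settles.
- The open set depends on $\epsilon_2$. We do not compute the dimensions, and we make no claim about the all-ones initialization used in [1].

### B. The Mechanism

A *configuration* consists of a training set, atoms $a_1^*,\dots,a_{N-1}^*$, hyperparameters $\gamma_{ki}^*\ge0$ with $\gamma_{kN}^*=0$, and a plane $\mathcal Q$. A pair $(k,i)$ is *active* if $\gamma_{ki}^*>0$. We write $d=a_N$ for the spare atom, and $d_\psi$ for the unit vector of $\mathcal Q$ at angle $\psi$.

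The other atoms and the active hyperparameters have local coordinates $x$, defined by

$$a_i=\frac{a_i^*+x_i}{\|a_i^*+x_i\|}\quad(x_i\perp a_i^*),\qquad\gamma_{ki}=\gamma_{ki}^*e^{x_{ki}}.$$

Let $T_0(x)$, $B_k(x)$ and $g_{ki}(x,d)$ be the quantities of Section II with all inactive hyperparameters set to zero. Let $H=\nabla^2T_0(0)$, let $\Sigma^*$ be the value of $\Sigma$ at the configuration, and define the matrix $\Phi$ by

$$x^{\mathsf T}\Phi x'=\sum_{\text{active}}x_{ki}x'_{ki}+2\sum_{j\le i<N}\Sigma_{ij}^*\,x_i^{\mathsf T}x_j'.$$

Its symmetric part is positive definite when every $a_i^*$ belongs to an active pair, as will be the case. We require five properties.

**(P1) Stationarity.** We have $\nabla T_0(0)=0$. For every inactive pair, $g_{ki}(0,d_\psi)$ is a positive number $g_{ki}^*$ independent of $\psi$. In particular, the compression of each $B_k(0)$ to $\mathcal Q$ is a multiple of the identity.

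**(P2) A degenerate minimum.** The reflection in some hyperplane containing $\mathcal Q$ and all $a_i^*$ permutes the signals together with their hyperparameters. It splits the coordinates $x$ into even and odd parts. The matrix $H$ is positive semidefinite, and its kernel is a plane of odd vectors, parametrized by a real linear map $E:\mathbb C\to\ker H$.

Let $X_2(z)$ be the even solution of $HX_2=-\frac12\nabla^3T_0(0)[Ez,Ez]$, and let $X(z)=Ez+X_2(z)$. Then

$$T_0(X(z))=T_0(0)+c|z|^4+O(|z|^5).$$

**(P3) Coupling to the spare atom.** Let $S(x)=\sum_kB_k(x)/g_{kN}^*$. The plane $\mathcal Q$ is invariant under $S(Ez)$, and for some $\kappa\ne0$,

$$d_{\psi+\pi/2}^{\mathsf T}S(X(z))d_\psi=-\kappa|z|^2\sin(2\arg z+2\psi)+O(|z|^3).$$

**(P4) Attraction to the plane.** Let $\beta=\sum_k(1/g_{kN}^*-1)$, the eigenvalue of $S(0)$ on $\mathcal Q$. Define $\Xi_\psi:\mathcal Q^\perp\to\mathbb R^K$ by $(\Xi_\psi u)_k=u^{\mathsf T}B_k(0)d_\psi/g_{kN}^*$. There is $C_0>0$ with $\|\Xi_\psi\|\le C_0$ for all $\psi$, and

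$$\left\|S(0)|_{\mathcal Q^\perp}\right\|+10C_0^2<\beta .$$

**(P5) Rotation.** The matrix $E^{\mathsf T}\Phi E$ is multiplication by a complex number $\nu$ with $\operatorname{Re}\nu>0$. For the inactive pairs, put

$$V(x,d)=\sum_{\text{inactive}}\frac{g_{ki}(x,d)}{g_{ki}^*},\qquad \ell_{ki}=\frac{E^{\mathsf T}\nabla_xg_{ki}(0,d_\psi)}{g_{ki}^*},$$

and let $V_\psi(z)$ be the quadratic part of $V(X(z),d_\psi)$. Then $\ell_{kN}=0$ for all $k$ and $\psi$, and for some $\alpha\ge0$,

$$\omega:=\max_\psi\|\nabla^2V_\psi+2\alpha I\|+\sum_{\text{inactive}}|\ell_{ki}|^2<\frac{|\operatorname{Im}\nu|}{40}.$$

**Proposition 1** (Existence). *There is a family of configurations satisfying (P1)–(P5) that depends continuously on the coefficient $c\in[0,c_0]$, where $c_0>0$. The dimensions $m<N$, the active pairs and $\alpha$ are the same throughout the family. Each signal has at most three active pairs.*

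*Proof.* See Appendix A. □

Informally, when $c>0$ the kernel coordinate $z$ decays like $r^{-1/2}$. Since $\nu$ is not real, its argument grows like $\log r$. The spare atom performs a power iteration with a matrix close to $S(x)$, whose top eigenvalue is double at $x=0$. The spiral splits this eigenvalue by an amount of order $1/r$, which is not summable. For small $c$, the splitting is large enough for the spare atom to follow the rotating eigenvector.

## IV. Conclusions

The guarantee that DL-SBL approaches a set of stationary points cannot be strengthened to convergence to one point when AM is stopped at a positive tolerance. This remains true if one discards a null set of initializations, or asks only for convergence up to signed permutations. The obstruction is an atom that the codes use less and less but that the algorithm keeps normalizing. Our proof relies on the asymmetry of a single sweep, and it leaves the question open for ALS and for inner loops run to convergence.

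## Appendix A: Proof of Proposition 1

### A. Toolbox

**Lemma 1** (A signal of large amplitude). *Let $A$ have independent unit columns, and let $P$ be the projector onto their span. Let $y=\lambda As+w$, where $Pw=0$ and $s$ has no zero entry. For large $\lambda$, the cost of $y$ has a nondegenerate local minimizer $\gamma>0$ that does not depend on $w$. The vector $\gamma/\lambda^2$ is analytic in $(A,s,1/\lambda)$ and equals $(s_i^2)_i$ at $1/\lambda=0$. At this minimizer,*

$$\text{cost}=\|w\|^2+\text{const}(\lambda)+O(1),\qquad C^{-1}=I-P+O(\lambda^{-2}),\qquad\xi=w+O(\lambda^{-1}).$$

*The remainders are analytic in $(A,s,1/\lambda)$, so the bounds hold locally uniformly, together with their derivatives in $(A,s)$.*

*Proof.* With $W=(A^{\mathsf T}A)^{-1}$, we have $C^{-1}=I-P+AW(\Gamma+W)^{-1}WA^{\mathsf T}$. The cost equals

$$\|w\|^2+\lambda^2s^{\mathsf T}(\Gamma+W)^{-1}s+\log\det(\Gamma+W)-\log\det W.$$

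Put $\gamma=\lambda^2\tilde\gamma$. At $1/\lambda=0$, the part depending on $\tilde\gamma$ is $\sum_i(s_i^2/\tilde\gamma_i+\log\tilde\gamma_i)$. The analytic implicit function theorem gives the claims. □

We assign each signal a support, and take its active hyperparameters from Lemma 1. We call $\gamma_iGa_i$ the *force* of the signal on atom $i$. It is orthogonal to $a_i$, because $g_i=0$ on the support. Thus $\nabla T_0(0)=0$ exactly when the forces on each atom sum to zero.

If the support is orthonormal and $t=\lambda s$, the posterior covariance is diagonal and

$$\gamma_i=t_i^2-1,\qquad\mu[i]=t_i-\frac1{t_i},\qquad\gamma_iGa_i=-\mu[i]\Big(w+\sum_{j\ne i}\frac{a_j}{t_j}\Big).\tag{3}$$

### B. The Training Set

Take $\mathbb R^m$ to be the orthogonal sum of $\mathcal D=\operatorname{span}(e_1,e_2,e_3,p)$, the plane $\mathcal Q$, and $\operatorname{span}(f_0,\dots,f_n)$. The listed vectors are orthonormal. For $j$ modulo 6, put $q_j=d_{\pi j/3}$ and $q_j^\perp=d_{\pi j/3+\pi/2}$. Indices of $e_j$ are taken modulo 3. For $\eta\in[0,1/2]$, let

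$$f=\sqrt{1-\eta^2}\,f_0+\frac{\eta}{\sqrt3}(e_1+e_2+e_3),\qquad b_j=\frac{f+q_j}{\sqrt2}.$$

The *main module* has three *rotor* atoms $a_j^*=e_j$ and six *ring* atoms $b_j$. There are $n$ extra rings, in which $f$ is replaced by $f_1,\dots,f_n$. With the spare atom, $N=6n+10$ and $m=n+7$.

We choose large constants $\lambda$, $n_0$, $L$ and $n$ in this order, and then choose $\eta$ small. Two further parameters $(\theta_1,\theta_2)$ stay near $(9,8)$.

*Rotor signals.* These are $\sqrt L$ times the following vectors:

- *Singles:* $e_j\pm\sqrt{\theta_1}\,p$, with support $\{e_j\}$.
- *Pairs:* $\sqrt{\theta_2}(e_i\pm e_j)$ for $i<j$, with support $\{e_i,e_j\}$.
- *Triples:* $s\pm2p$, with support $\{e_1,e_2,e_3\}$. In this basis, $s$ runs over $\sqrt2(1,1,1)$, $\sqrt6(1,1,1)$, and two copies of each of the three permutations of $\sqrt3(-1,1,1)$.

*Vertex and link signals.* A vertex signal is $\sqrt L\,b_j+w$, with support $\{b_j\}$. A link signal is $\lambda(b_j\pm e_j)+w$, with support $\{b_j,e_j\}$. In both cases,

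$$w=w_1(I-P)q_j\pm w_2q_j^\perp ,$$

where $w_1$ is chosen to make $\xi^{\mathsf T}q_j=0$, and $w_2^2=1-q_j^{\mathsf T}C^{-1}q_j$. We include all choices of signs, with $n_0$ copies of each vertex signal. Since $q_j^\perp$ is orthogonal to the support, the compression of $G$ to $\mathcal Q$ is $(q_j^{\mathsf T}C^{-1}q_j)I\succ0$.

*Edge signals.* These are $\lambda'(b_j+b_{j+1})+w$, with support $\{b_j,b_{j+1}\}$ and a large amplitude $\lambda'$ chosen below. Put $t=q_j-q_{j+1}$ and $t'=(q_j+q_{j+1})/\sqrt3$. The span of the support contains $t$ but not $t'$. Let $w$ be the multiple of $(I-P)t'$ for which

$$\xi^{\mathsf T}t'=\left(t'^{\mathsf T}C^{-1}t'-t^{\mathsf T}C^{-1}t\right)^{1/2}.$$

By Lemma 1, the right side has a positive limit as $\lambda'\to\infty$. Reflection of $t$ gives $\xi^{\mathsf T}t=t^{\mathsf T}Gt'=t^{\mathsf T}Gf=0$. Hence the compression of $G$ to $\mathcal Q$ is $(t^{\mathsf T}C^{-1}t)I\succ0$.

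The extra rings have vertex and edge signals only. For rotor signals, $G$ is the identity on $\mathcal Q$. This proves the part of (P1) concerning the spare atom.

The symmetries of the hexagon act on $\mathcal Q$, and on the $e_j$ through indices modulo 3. Together with $p\mapsto-p$, they generate a group $\mathcal G$. It permutes the atoms, and it permutes the signals up to sign, so it preserves $T_0$. It contains the *half-turn*, which is $-I$ on $\mathcal Q$ and $I$ on $\mathcal Q^\perp$.

### C. Balancing the Forces

The total force on $b_j$ has no component along $q_j^\perp$, by symmetry. Each vertex signal contributes $(1-1/L)/\sqrt2$ along $q_j$, and each link signal contributes a bounded positive amount. Both facts follow from $C^{-1}A\Gamma=A\Sigma_{(k)}$ and $\xi^{\mathsf T}q_j=0$.

Each of the two adjacent edge signals contributes a bounded term minus $\mu[1]\,\xi^{\mathsf T}q_j$. By Lemma 1, this has the form $-\lambda'h(1/\lambda')$, with $h$ analytic and $h(0)>0$. For large $n_0$, there is therefore a unique large $\lambda'$ that makes the total component along $q_j$ vanish. It is analytic in $\eta$ and bounded as $L\to\infty$. We choose $\lambda'$ in this way for each ring.

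Two forces of the link signals remain to be cancelled. One is their total force on $e_j$, which is orthogonal to $e_j$, $p$ and, by the half-turn, $\mathcal Q$. The other is the part of their force on $b_j$ orthogonal to $f$ and $\mathcal Q$. By (3), we cancel each by adding an $O(L^{-1/2})$ multiple of it to the singles of $e_j$ or the vertex signals of $b_j$, respectively.

These corrections preserve the symmetry, the hyperparameters and the compressions to $\mathcal Q$. They vanish at $\eta=0$, because the signs in $b_j\pm e_j$ then cancel in (3).

The total force on $b_j$ is now parallel to $f$ and orthogonal to $b_j$, so it is zero. The forces of the uncorrected singles and pairs cancel by their signs, as do the forces of the triples along $p$. The force of the triples on $e_i$ along $e_j$ is

$$-2\left[\Big(1-\frac1{2L}\Big)+\Big(1-\frac1{6L}\Big)-2\Big(1-\frac1{3L}\Big)\right]=0.$$

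Thus $\nabla T_0(0)=0$ for all $\eta,\theta_1,\theta_2$.

### D. Tuning the Minimum

The cost $T_0$ is a sum of separate costs for the main module and the extra rings. For each of these, displacements orthogonal to its own space ($\mathcal D\oplus\mathcal Q\oplus\mathbb Rf_0$, or $\mathcal Q\oplus\mathbb Rf_l$) decouple by reflection. Their Hessian is the corresponding block of $2\Sigma^*\succ0$. We may therefore work in these spaces, and this subsection does not depend on $n$.

Eliminate the active hyperparameters using Lemma 1. The resulting function of the atoms is $LF+\text{const}+O(1)$. The remainder is bounded together with its derivatives in the atoms and in $\theta_1,\theta_2$, uniformly in $\eta$. Here $F$ is the sum of two parts:

- the squared distances of the unscaled rotor vectors from the spans of their supports;
- $2n_0$ times the squared distance of each $b_j$ from the line of its atom.

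The vertex terms of order $\sqrt L$ cancel between the signs $\pm w_2$.

The Hessian of $F$ is positive definite in the ring atoms and in displacements of the rotor atoms out of $\mathcal D$. The latter occur only evenly in $F$. Within $\mathcal D$, write

$$a_i\propto e_i+\sum_{j\ne i}U_{ji}e_j+z_ip,\qquad U_{ii}=0,\qquad\Omega=\sum_{i\ne j}U_{ji}z_iz_j .$$

The span of the three atoms has normal $p-\tilde z$, where $\tilde z=(I+U^{\mathsf T})^{-1}z$. So the triples contribute

$$64+\frac{4(\sum_i\tilde z_i)^2-16\|\tilde z\|^2}{1+\|\tilde z\|^2}.$$

If $\operatorname{span}(a_i,a_j)$ is the graph of a matrix $Z$ over $\operatorname{span}(e_i,e_j)$, its two pair vectors contribute $2\theta_2\operatorname{Tr}\{Z^{\mathsf T}Z(I+Z^{\mathsf T}Z)^{-1}\}$. Up to constants, the expansions are

$$\begin{aligned}
\text{triples:}&\quad4\Big(\sum_iz_i\Big)^2-16\|z\|^2+32\Omega+16\|z\|^4,\\
\text{pairs:}&\quad2\theta_2\left(2\|z\|^2+\|U\|_F^2-2\Omega-\tfrac32\|z\|^4\right),\\
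\text{singles:}&\quad2\|U\|_F^2+(2-2\theta_1)\left(\|z\|^2-\tfrac12\|z\|^4\right).
\end{aligned}$$

The quadratic terms hold for all $(z,U)$. The other terms give the expansion through order four when $U=O(\|z\|^2)$ and $z$ lies in the plane $\mathcal Z=\{\sum_iz_i=0\}$, where $\sum_iz_i^4=\|z\|^4/2$. On $\mathcal Z$, the sum is

$$(4\theta_2-2\theta_1-14)\|z\|^2+(2+2\theta_2)\|U\|_F^2+(32-4\theta_2)\Omega+(15+\theta_1-3\theta_2)\|z\|^4.\tag{4}$$

When $\theta_1=2\theta_2-7$, the Hessian of $F$ is positive semidefinite with kernel $\mathcal Z$. Minimizing (4) over $U$ then gives the quartic coefficient $8-\theta_2+O((8-\theta_2)^2)$.

For large $L$, the Hessian of the reduced cost divided by $L$ has two eigenvalues near zero, and the others are bounded below by a positive constant. The spectral plane of these two is isomorphic to the irreducible representation $\mathcal Z$ of $\mathcal G$, so they coincide. By (4) and the implicit function theorem, an analytic choice of $\theta_1$ in terms of $(\theta_2,\eta)$ makes them zero.

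The eliminated hyperparameters have a positive definite Hessian, so $H\succeq0$ and $\ker H\cong\mathcal Z$. We parametrize the kernel by the $p$-coordinates of the rotor atoms, and identify $\mathcal Z$ isometrically with $\mathbb C$ through

$$z_j=\sqrt{2/3}\,|z|\cos(\arg z-2\pi j/3).\tag{5}$$

The kernel is odd under $p\mapsto-p$ and fixed by the half-turn. Invariance under rotation by $2\pi/3$ forces the quartic term to be $c|z|^4$. This proves (P2).

Moreover, $c/L$ converges to the quartic coefficient above, together with its derivative in $\theta_2$. We can therefore use $c$ in place of $\theta_2$ as a parameter near $c=0$. The configuration is then analytic in $(\eta,c)$. At $c=0$, we have $(\theta_1,\theta_2)=(9,8)+O(1/L)$.

### E. Coupling to the Spare Atom

The half-turn fixes $Ez$, so it commutes with $S(Ez)$, and $\mathcal Q$ is invariant. By equivariance, the compression of $S(X(z))$ to $\mathcal Q$ has the form

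$$\beta I+\kappa'|z|^2I+4\kappa\sum_{j=1}^3z_j^2q_jq_j^{\mathsf T}+O(|z|^3).$$

Substituting (5) gives the formula in (P3). The extra rings do not move along $X(z)$, so $\kappa$ does not depend on $n$.

We show that $\kappa<0$ at $(\eta,c)=(1/2,0)$. The coefficient of $\Omega$ in (4) vanishes at $\theta_2=8$. Hence, up to errors $O(1/L)$ in its first and second derivatives, $X(z)$ fixes the ring atoms and gives

$$a_j=\frac{e_j+z_jp}{\sqrt{1+z_j^2}}.\tag{6}$$

The rotor signals contribute nothing to $\kappa$, since they and their atoms remain orthogonal to $\mathcal Q$. The edge signals contribute $O(1/L)$. The vertex signals contribute $O(L^{-1/2})$, since their vectors $\xi$ are bounded and have derivatives $O(\sqrt L)$ in the atoms.

Now consider a link signal along (6). The entry $q_j^{\perp\mathsf T}Bq_j^\perp=w_2^2$ is constant, and the off-diagonal entry cancels between the signs $\pm w_2$. The function $\xi^{\mathsf T}q_j$ is even in $z$ and zero at the origin, so its square is $O(|z|^4)$. By Lemma 1, the remaining entry is

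$$q_j^{\mathsf T}Bq_j=\frac1{2\left(1-(b_j^{\mathsf T}a_j)^2\right)}+O(\lambda^{-2})+O(|z|^4),\qquad(b_j^{\mathsf T}a_j)^2=\frac{\eta^2}{6(1+z_j^2)}.$$

For large $\lambda$, its coefficient of $z_j^2$ is negative, and it does not depend on $L$. Hence $\kappa<0$ for large $L$. By analyticity in $\eta$, at $c=0$ we have $\kappa\ne0$ for all sufficiently small $\eta>0$.

### F. The Remaining Conditions

The identities in (P5) hold for all parameter values. The symmetric part of $\Phi$ is positive definite and $\mathcal G$-invariant, so that of $E^{\mathsf T}\Phi E$ is a positive multiple of $I$. Any such $2\times2$ matrix is multiplication by a complex number with positive real part. For rotor signals, $\ell_{kN}=0$ because $g_{kN}^*=1$ is the largest possible value. All other signals are orthogonal to $p$, and then $\ell_{kN}=0$ by parity.

The remaining conditions are strict inequalities. We verify them at $(\eta,c)=(0,0)$.

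*Positivity in (P1).* If $e_i$ is outside the support of signal $k$, it is orthogonal to that signal and its support, so $g_{ki}^*=1$. The same holds for a ring atom and a rotor signal. A ring atom and a signal of another ring give $(1+g_{kN}^*)/2>0$.

For a vertex or link signal of $b_j$, the atom of the same ring at angular distance $\phi$ gives $(1-\cos\phi)/2\ge1/4$, up to an error that vanishes with growing amplitude.

For an edge signal, measure $\phi$ from $t'$. The value of $g$ around the ring is affine in $\cos\phi$ and vanishes at $\phi=\pm\pi/6$, so it equals

$$(f^{\mathsf T}Gt')\left(\cos\phi-\cos\tfrac\pi6\right).$$

The force along $q_j$ is negative, and it is a positive multiple of $(f^{\mathsf T}Gt')\cos\frac\pi6+g_{kN}^*$. Hence $f^{\mathsf T}Gt'<0$, and $g>0$ at the other four atoms.

*The inequality in (P4).* For signals of the extra ring $l$, the matrix $B_k(0)$ is supported on $\mathcal Q\oplus\mathbb Rf_l$. The axes $f_l$ are orthogonal, so $\|S(0)|_{\mathcal Q^\perp}\|$ and $\|\Xi_\psi\|$ are bounded independently of $n$. Each extra ring adds the same positive amount to $\beta$. Thus (P4) holds for large $n$, which we now fix.

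*The inequality in (P5).* At $\eta=0$, there is one more symmetry: negate $\mathcal D$, and then negate the three rotor atoms. It fixes the coordinates $z_j$, and therefore fixes $Ez$ and $X_2(z)$. On its fixed set, the rotor atoms lie in $\mathcal D$ and the ring atoms lie in $\mathcal D^\perp$. There $T_0$ splits into a rotor cost and a ring cost, and the latter has a positive definite Hessian. So $X(z)$ fixes the ring atoms and their hyperparameters.

It follows that $g_{ki}(X(z),d_\psi)$ is constant when $i$ is a ring atom or the spare atom. For an inactive pair with a rotor atom, it takes its maximum value 1 at $z=0$. Hence all $\ell_{ki}$ vanish, and symmetry gives $V_\psi(z)=-\alpha|z|^2$ with $\alpha\ge0$. For this $\alpha$, we have $\omega=0$.

Finally, (3) gives $\Sigma_{ij}^*=4L$ for distinct rotor atoms. The skew part of $E^{\mathsf T}\Phi E$ is thus the form

$$4L\sum_{j<i}(z_iz_j'-z_jz_i').$$

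Its value at $z=(1,-1,0)$ and $z'=(1,1,-2)$ is $-8L$. Therefore $\operatorname{Im}\nu\ne0$.

By continuity, all these inequalities persist near $(0,0)$. Choose $\eta>0$ small with $\kappa\ne0$ at $c=0$, and then choose $c_0$ small. □

## Appendix B: Proof of Theorem 1

We use the family in Proposition 1. We analyze the iteration with one sweep, and check at the end that the stopping rule selects it. Write $\|w\|_H^2=w^{\mathsf T}Hw$, and let $\gamma_{\rm in}$ collect the inactive hyperparameters.

**Lemma 2** (The active variables). *Near $x=0$ and $\gamma_{\rm in}=0$, uniformly in $d$,*

$$x^+-x=-\left(\Phi^{-1}+O(\|x\|+\|\gamma_{\rm in}\|)\right)\nabla_xT.\tag{7}$$

*Moreover, there is $\vartheta<1$ such that $\|(I-\Phi^{-1}H)w\|_H\le\vartheta\|w\|_H$ for all $w$.*

*Proof.* By (1), $x_{ki}^+-x_{ki}=\log(1-\partial T/\partial x_{ki})$. In (2), split $\sum_k\gamma_{ki}G_ka_i$ into its radial part and half the gradient on the sphere. For $i<N$, the coefficient of $a_i$ is then close to $\Sigma_{ii}^*>0$. Thus the increment is a smooth function of the state and the gradient, and it vanishes when the gradient does. Its linearization in the gradient at the configuration is $-\Phi^{-1}$. This proves (7).

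Stationarity gives $\sum_ky_k\mu_k^{\mathsf T}=A^*\Sigma^*$. So the EM majorization at $x=0$ reads

$$T_0(x)-T_0(0)\le\sum_{\text{active}}(x_{ki}+e^{-x_{ki}}-1)+\operatorname{Tr}\{(A-A^*)\Sigma^*(A-A^*)^{\mathsf T}\}.$$

Comparing Hessians gives $\Phi+\Phi^{\mathsf T}-H\succ0$. With $s=\Phi^{-1}Hw$, we have

$$\|w\|_H^2-\|w-s\|_H^2=s^{\mathsf T}(\Phi+\Phi^{\mathsf T}-H)s .$$

This is positive when $Hw\ne0$. Compactness modulo $\ker H$ gives $\vartheta$. □

### A. A Trapping Region

Fix $c>0$. Its size is specified in Step 5 below. Define $\rho>0$ by

$$(4c\rho^2-2\alpha)\operatorname{Re}(1/\nu)=\tfrac12.\tag{8}$$

As $c\to0$, we have $\rho\to\infty$, while $c\rho^2$ stays bounded.

Number the iterations from a large integer $r_0$, and put $\delta=r^{-1/2}$. Let $\psi$ be the angle of the projection of $d$ on $\mathcal Q$, and let $u$ be its component in $\mathcal Q^\perp$. The vector $\nabla_xV(0,d_\psi)$ is even, so there is an even $X_1(\psi)$ with $HX_1=-\nabla_xV(0,d_\psi)$. Define

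$$z=\nu^{-1}E^{\mathsf T}\Phi x,\qquad\zeta=z/\delta,\qquad w=x-X(z)-\delta^2X_1(\psi).$$

The matrix $\Phi$ preserves parity, so $E^{\mathsf T}\Phi w=0$. On this subspace, $\|\cdot\|_H$ is a norm.

For the inactive pairs, define $h_{ki}$ by $1/\gamma_{ki}=rg_{ki}^*(1+h_{ki})$, and put $h_N=(h_{kN})_k$. Let $\chi=\arg\zeta+\psi-\chi_0$ modulo $2\pi$, where $\chi_0=0$ if $\kappa>0$ and $\chi_0=\pi/2$ otherwise. Let $\mathcal U_r$ be the set of states satisfying

$$\begin{gathered}
\rho/2<|\zeta|<2\rho,\qquad|\chi|<\pi/4,\qquad\|w\|_H<\delta^{5/2},\qquad\|u\|<\delta^{3/2},\\
\|h_N\|<10C_0\delta^{3/2},\qquad|h_{ki}|<5\rho|\ell_{ki}|\delta+\delta^{3/2}\quad(i<N).
\end{gathered}\tag{9}$$

For large $r$, this is a nonempty open subset of $\mathbb O\times(0,\infty)^{NK}$. We show that one iteration maps $\mathcal U_r$ into $\mathcal U_{r+1}$. The constants in $O(\cdot)$ may depend on $c$, but not on $r$ or on the state.

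### B. Invariance

*Step 1: the gradient.* On $\mathcal U_r$, we have $x=Ez+O(\delta^2)$ and

$$\nabla_xT=\nabla T_0(x)+\delta^2\sum_{\text{inactive}}\frac{\nabla_xg_{ki}(x,d)}{g_{ki}^*(1+h_{ki})}+O(\delta^4).$$

The definitions of $X_1$ and $X_2$ cancel the terms of order $\delta^2$, which leaves $\nabla_xT=Hw+O(\delta^3)$. By (7),

$$x^+-x=-\Phi^{-1}Hw+O(\delta^3)=O(\delta^{5/2}).\tag{10}$$

We need the kernel component to one more order. Since $E^{\mathsf T}H=0$ and $\nabla T_0(X(z))=O(|z|^3)$, property (P2) gives

$$E^{\mathsf T}\nabla T_0(x)=4c|z|^2z+\delta^2E^{\mathsf T}\nabla^3T_0(0)[Ez,X_1]+O(\delta^{7/2}).$$

The inactive sum contributes $\delta^2\left(E^{\mathsf T}\nabla_x^2V(0,d_\psi)Ez-\sum h_{ki}\ell_{ki}\right)+O(\delta^{7/2})$. Also,

$$\nabla_xV(0,d_\psi)^{\mathsf T}X_2(z)=-X_1^{\mathsf T}HX_2(z)=\tfrac12\nabla^3T_0(0)[Ez,Ez,X_1].$$

Differentiating this identity in $z$ and combining the terms, we obtain

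$$E^{\mathsf T}\nabla_xT=4c|z|^2z+\delta^2\nabla V_\psi(z)-\delta^2\sum_{\text{inactive}}h_{ki}\ell_{ki}+O(\delta^{7/2}).\tag{11}$$

*Step 2: the inactive hyperparameters.* By (1), $1/\gamma_{ki}^+=1/\gamma_{ki}+g_{ki}+O(\delta^2)$. Using (P1) and $\ell_{kN}=0$, we get

$$\begin{aligned}
(r+1)h_{ki}^+&=rh_{ki}+\langle\ell_{ki},z\rangle+O(1/r)\qquad(i<N),\\
(r+1)h_N^+&=rh_N-2\Xi_\psi u+O(1/r).
\end{aligned}$$

The increments have norms at most $2\rho|\ell_{ki}|r^{-1/2}+O(1/r)$ and $2C_0r^{-3/4}+O(1/r)$. The bounds in (9), multiplied by $r$, are $5\rho|\ell_{ki}|r^{1/2}+r^{1/4}$ and $10C_0r^{1/4}$. For large $r$, these grow by more than the increments, so the bounds persist.

*Step 3: the spare atom and the variable $w$.* We have $\Sigma_{NN}=\sum_k\gamma_{kN}+O(\delta^4)$ and $\Sigma_{Nj}=O(\delta^2)$. Hence (2) and (10) give

$$rv_N=\sum_k\frac{B_k\,d}{g_{kN}^*(1+h_{kN})}+\tau d+O(\delta^{5/2}),\tag{12}$$

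where $\tau=O(\delta^2)$ is a scalar and $B_k$ is evaluated at the full current state. In particular, $rv_N=\beta d_\psi+O(\delta)\ne0$.

Project (12) onto $\mathcal Q^\perp$. The term linear in $z$ vanishes because $S(Ez)$ preserves $\mathcal Q$. Thus

$$u^+=\beta^{-1}\left(S(0)u-\Xi_\psi^{\mathsf T}h_N\right)+O(\delta^2).$$

By (P4), the bound on $u$ persists.

Next take the component of (12) along $d_{\psi+\pi/2}$. The term linear in $h_N$ vanishes by (P1), and the term linear in $u$ vanishes because $S(0)$ preserves $\mathcal Q$. All other terms containing $h_N$ or $u$ are $O(\delta^{5/2})$. Substitute $x=X(z)+\delta^2X_1(\psi)+w$ and $\gamma_{ki}=\delta^2/g_{ki}^*+O(\delta^3)$ for the inactive pairs. Then (P3) gives

$$r(\psi^+-\psi)=-\frac{|\kappa|}{\beta}|\zeta|^2\sin2\chi+\Upsilon(\psi)+O(\delta^{1/2}).\tag{13}$$

Here $\Upsilon$ collects the first-order effects of $X_1$ and of the inactive hyperparameters. It is continuous in $(\psi,c)$, so it is bounded uniformly for $c\in[0,c_0]$.

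Since $E^{\mathsf T}H=0$, equation (10) gives $z^+-z=O(\delta^3)$. Equation (13) gives $\psi^+-\psi=O(\delta^2)$. Therefore

$$w^+=(I-\Phi^{-1}H)w+O(\delta^3),$$

and the bound on $w$ persists by Lemma 2.

*Step 4: the spiral.* By (7), $z^+-z=-\nu^{-1}E^{\mathsf T}\nabla_xT+O(\delta^{7/2})$. Combining this with (9), (11) and (P5), we obtain

$$r\log\frac{\zeta^+}{\zeta}=\frac12-\frac{4c|\zeta|^2-2\alpha+e}{\nu},\qquad|e|\le10\omega+o(1)<\frac{|\operatorname{Im}\nu|}4.\tag{14}$$

By (8), the real part of (14) is

$$4c\rho^2\operatorname{Re}(1/\nu)\left(1-\frac{|\zeta|^2}{\rho^2}\right)-\operatorname{Re}\frac e\nu .$$

The prefactor is at least $1/2$, and $|e/\nu|<1/4$. So $|\zeta|$ increases when $|\zeta|\le2\rho/3$ and decreases when $|\zeta|\ge3\rho/2$. Its steps are $O(1/r)$, so it stays in $(\rho/2,2\rho)$.

*Step 5: locking.* By (13) and (14),

$$\left|r(\chi^+-\chi)+\frac{|\kappa|}\beta|\zeta|^2\sin2\chi\right|\le C_1+o(1).$$

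The constant $C_1$ is independent of $c$, because $c\rho^2$ and $\Upsilon$ are bounded. We now choose $c$ so small that

$$\frac{|\kappa|\rho^2}{4\sqrt2\,\beta}>C_1 .$$

For large $r$, $|\chi|$ then decreases whenever $\pi/8\le|\chi|<\pi/4$. Its steps are $O(1/r)$, so the last bound in (9) persists.

### C. Completion of the Proof

On $\mathcal U_r$, the first sweep has nonzero vectors $v_i$ and changes the dictionary by $O(\delta^{3/2})$. Choose $r_0$ large enough for invariance to hold and for this change to be below $\epsilon_2$ at all $r\ge r_0$. From any point of $\mathcal U_{r_0}$, the algorithm then performs exactly the iteration analyzed above. This proves (i). The bounds (9) give $x\to0$ and $\gamma_{\rm in}\to0$, which proves (ii).

Multiply (14) by $\nu$ and take imaginary parts. At iteration $r$, the quantity

$$(\operatorname{Re}\nu)\arg\zeta+(\operatorname{Im}\nu)\log|\zeta|$$

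changes by $(\operatorname{Im}\nu)/r$ times a number in $[1/4,3/4]$. Since $\log|\zeta|$ is bounded, the accumulated argument of $\zeta$ has magnitude $\Theta(\log r)$. The angle $\chi$ takes vanishing steps and remains in $(-\pi/4,\pi/4)$, so $\psi+\arg\zeta$ is bounded. Together with (13) and $u\to0$, this proves (iii).

Finally, minimizing $T_0$ locally over a complement of $\ker H$ gives $T_0(0)+c|z|^4+O(|z|^5)$. Since $c>0$, the point $x=0$ is a local minimum of $T_0$. Near any limit point of the iterates,

$$T=T_0(x)+\sum_{\text{inactive}}\gamma_{ki}\left(g_{ki}^*+o(1)\right)\ge T_0(0),$$

by (P1). This proves (iv). □
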